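# How many linear lower bounds are needed to locate the nearest root?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the left linear lower bounding functions needed to locate, with residual ε, the nearest root of a G-Lipschitz function f on [0, T]. Each request is answered by the best such bound over the requested interval, and methods must be correct for all G-Lipschitz functions. Let Λ = GT/ε. Deterministic methods need Λ/2 + O(1) bounds in the worst case, which occurs for a decreasing f. For randomized methods the optimal worst-case expected number lies between (1 − o(1))Λ/ln Λ and (4 + o(1))Λ/ln Λ. If the total decrease of ln f, up to the last point before the root where f ≥ ε, is at most V, and V ≥ ln Λ, this number has the exact order min{V, Λ/ln Λ}. The upper bounds are attained by Tseng's algorithm with random steps and trust regions.

**MSC:** 65K05, 65H05, 68Q25

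**Keywords:** univariate optimization • nearest root • linear bounding function • randomized algorithm • oracle complexity

## 1. Introduction

This paper studies the global cost of finding the nearest root by linear lower bounding functions (LLBFs). Such bounds were used by Bromberg and Chang [2]. Tseng [18] built on them a trust region algorithm that cannot step over a root, and Śmietański [16] carried it over to semismooth functions under the name UOA. Applied to a derivative, the algorithm finds the nearest stationary point. The papers [16, 18] examine convergence and its local rate. However, the purpose of an LLBF is to exclude roots along the whole way from the starting point. We therefore ask how many LLBFs this takes when each of them is as good as possible.

When only function values are available, the cost is well understood. With Λ = GT/ε, the worst case of Lipschitz root finding has order Λ (Sukharev [17], Sikorski [15]). For the related problem of certified Lipschitz optimization, bounds for individual functions were given by Hansen, Jaumard and Lu [5] and by Bachoc, Cesari and Gerchinovitz [1]. Zhao [21] showed that randomization gains there only a factor independent of the accuracy, provided the known Lipschitz bound exceeds the true constant. Practical methods for the first root appear in [3, 13], and interval slopes, which are close relatives of LLBFs, in [7, 11]. The lower bounds just mentioned do not apply to LLBFs, since one LLBF carries information about a whole interval.

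We show that deterministic methods gain essentially nothing from this information in the worst case. Randomized methods gain a factor of exact order ln Λ. If ln f has small variation, the gain is much larger. For nonincreasing f, O(ln Λ) bounds suffice on average, although the method knows neither G nor that f is monotone. The same algorithm locates the nearest stationary point of a difference of convex functions, whose derivative may be discontinuous. We know of no earlier complexity bounds for this kind of information.

Several ideas are borrowed. Our random trust regions form a Poisson covering of the type studied by Mandelbrot [9] and Shepp [14]. Sampling a random point to avoid atypical derivatives is familiar in nonsmooth optimization (Zhang et al. [20]; see also Kong and Lewis [6]). Chewi, Bubeck and Salim [4] separated deterministic from randomized methods in one dimension for a derivative oracle. Our lower bounds use a resisting oracle [10] and averaging over random inputs [19].

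## 2. Preliminaries

Fix $T,G,\varepsilon>0$ with $\Lambda=GT/\varepsilon\ge3$. Let $\mathcal F$ be the class of $G$-Lipschitz functions $f:[0,T]\to\mathbb R$ with $f(0)>0$. We write $|A|$ for Lebesgue measure.

**Definition 2.1.** Let $x^*$ be the first point at which $f\le0$, or $x^*=T$ if there is none. An *ε-solution* is a point $x\in[0,x^*]$ such that $f(x)\le\varepsilon$ or $x=T$.

This is the stopping test of UOA, supplemented by the case where the search reaches $T$.

**Definition 2.2.** If $f>0$ on $[0,x]$, let $\Phi(x)$ be the negative variation of $\ln f$ on $[0,x]$. For $f\in\mathcal F$ it equals $\int_0^x\max\{-f',0\}/f$. Put

$$x_\varepsilon=\sup\big(\{0\}\cup\{x\le x^*:f(x)\ge\varepsilon\}\big),\qquad V(f)=\Phi(x_\varepsilon).$$

If $f\in\mathcal F$ is nonincreasing, then $V(f)\le\ln(1+\Lambda)$.

**Remark 2.1.** In all proofs concerning $\mathcal F$ we rescale so that $G=\varepsilon=1$ and $T=\Lambda$. Some statements hold for the wider class $\mathcal B$ of lower semicontinuous functions of bounded variation with $f(0)>0$. For these, $x^*$ and $\Phi$ are defined in the same way, and $\Phi$ is finite on $[0,x^*)$.

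We need a form of the rising sun lemma.

**Lemma 2.1 (Riesz [12]).** *Let $F$ be nondecreasing on an interval, with oscillation at most $\nu$, and let $s>0$. The points $v$ such that $F(v)-F(v')>s(v-v')$ for some $v'<v$ form a set of measure at most $\nu/s$. So do the points $v$ such that $F(v')-F(v)>s(v'-v)$ for some $v'>v$.*

**Proof.** We may assume $s=1$ and $0\le F\le\nu$. The function $M(v)=\sup_{v'\le v}(v'-F(v'))$ is nondecreasing and 1-Lipschitz, and $0\le v-M(v)\le\nu$. At a point of the first set, $M(v)>v-F(v)$, so $M$ is constant on a right neighbourhood of $v$. Hence the set has measure at most $\int(1-M')\le\nu$. Reflection gives the second claim. □

**Theorem 2.1 (Mecke; see [8, Theorem 4.1]).** *If $\Pi$ is a Poisson process with a nonatomic σ-finite intensity measure $\mathfrak m$, and $F\ge0$ is measurable, then*

$$\mathbb E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\mathbb E\,F(\omega,\Pi\cup\{\omega\})\,\mathfrak m(d\omega).$$

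## 3. The sharp linear bounding functions

A *left LLBF* over $[y,y+\delta]$ is a function $l(x)=f(y)+\gamma(x-y)$ with $l\le f$ on this interval.

**Definition 3.1.** The *sharp* left LLBF is the one with the largest possible slope,

$$\gamma^*(\delta,y)=\inf_{0<t\le\delta}\frac{f(y+t)-f(y)}t .$$

If $f(y)>0$, the *step* of an LLBF is $h=\delta$ for $\gamma\ge0$, and $h=\min\{\delta,-f(y)/\gamma\}$ for $\gamma<0$.

Thus $f>0$ on $[y,y+h)$. For $f\in\mathcal F$ we have $|\gamma^*|\le G$. For $f\in\mathcal B$ we allow $\gamma^*=-\infty$, and then $h=0$.

**Example 3.1.** The sharp LLBF is the right tangent if $f$ is convex on the interval, and the chord if $f$ is concave. For piecewise linear $f$, it is found by comparing the chords to the breakpoints and to $y+\delta$.

**Definition 3.2.** A *method* adaptively makes *requests* $(y,\delta)$, where $0\le y<y+\delta\le T$, receives $f(y)$ and $\gamma^*(\delta,y)$, and finally returns a point. A randomized method is a measurable mixture of deterministic ones, with $f$ fixed in advance. The number of requests is denoted by $N$.

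Consider the methods that almost surely return an ε-solution for every $f\in\mathcal F$. For $0<V\le\infty$, let $N_{\rm ran}(\Lambda,V)$ be the infimum over these methods of

$$\sup\{\mathbb EN: f\in\mathcal F,\ V(f)\le V\}.$$

Define $N_{\rm det}(\Lambda,V)$ likewise with deterministic methods.

The upper bounds depend on how much of the graph can be seen from a point $(z,0)$. For $f\in\mathcal B$ and $0<z<x^*$, define the set of *visible distances*

$$E_z=\Big\{t\in(0,z]:\ \frac{f(z-s)}s\ge\frac{f(z-t)}t\ \text{ for all }s\in(0,t]\Big\}.$$

**Lemma 3.1.** *Let $t\in E_z$, $w=z-t$ and $z\le w+\delta<x^*$. Then the sharp LLBF over $[w,w+\delta]$ has step $h\ge t$.*

**Proof.** The line through $(w,f(w))$ and $(z,0)$ lies below $f$ on $[w,z]$ by visibility. On $[z,w+\delta]$ it is nonpositive, while $f>0$. So $\gamma^*\ge-f(w)/t$. □

**Lemma 3.2.** *For $0<t<z$,*

$$\int_{(0,t)\setminus E_z}\frac{ds}s\le\Phi(z)-\Phi(z-t).$$

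**Proof.** If $s\notin E_z$, then for some $s'<s$

$$\ln s-\ln s'<\ln f(z-s)-\ln f(z-s')\le\Phi(z-s')-\Phi(z-s).$$

Apply Lemma 2.1 to $F(v)=\Phi(z)-\Phi(z-e^v)$ on $(-\infty,\ln t]$. □

The next estimate shows that some of a Lipschitz graph remains visible however large its variation is.

**Lemma 3.3.** *Let $f$ be 1-Lipschitz, let $f\ge H>0$ on $[z-t_1,z]$, and put $R=Ht_1/f(z-t_1)$. If $\rho\ge0$ and $t\rho(t)$ is nondecreasing on $(0,t_1)$, then for $0<\delta<R$*

$$\int_{E_z\cap(\delta,t_1)}\rho(t)\,dt\ge\int_\delta^R\frac{\rho(u)}{1+u/H}\,du .$$

**Proof.** The Lipschitz function $r(t)=Ht/f(z-t)$ satisfies

$$r(0)=0,\qquad r(t_1)=R,\qquad r(t)\le t,\qquad |r'|\le\frac rt\Big(1+\frac rH\Big)\ \text{a.e.}$$

For $u\in(\delta,R)$, the first $t$ with $r(t)=u$ belongs to $E=E_z\cap(\delta,t_1)$. The change of variables formula for Lipschitz maps gives

$$\int_\delta^R\frac{\rho(u)}{1+u/H}\,du\le\int_E\frac{\rho(r)\,|r'|}{1+r/H}\,dt\le\int_E\frac{r\rho(r)}t\,dt\le\int_E\rho(t)\,dt.\qquad\square$$

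## 4. Algorithm and its complexity

UOA places the next LLBF at the end of the interval already known to contain no root. We keep this end as a separate *frontier* $z_i$ and place the next LLBF at a random point behind it. The random choices are governed by one of the functions

$$\rho_1(t)=\frac2t,\qquad \rho_2(t)=\begin{cases}2/\ln(1+t),&t<D,\\0,&t\ge D,\end{cases}\qquad D=\frac{\Lambda}{\ln^5\Lambda}.$$

The function $\rho_2$ is used in the units $G=\varepsilon=1$, and only for large $\Lambda$.

**Algorithm RUOA:**

Choose $\rho\in\{\rho_1,\rho_2\}$ and $\Delta x_0>0$.

Step 0: Put $i=0$ and $x_0=z_{-1}=0$.

Step 1: Obtain the sharp left LLBF over $[x_i,\min\{x_i+\Delta x_i,T\}]$. If $f(x_i)\le\varepsilon$, return $x_i$.

Step 2: Compute its step $h_i$ and put $z_i=\max\{z_{i-1},x_i+h_i\}$. If $z_i=T$, return $T$.

Step 3: Draw $t\in(0,z_i-x_i)$, and then $\Delta x_{i+1}>t$, according to

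$$\mathbb P(t\le s)=\exp\Big(-\int_s^{z_i-x_i}\rho\Big),\qquad \mathbb P(\Delta x_{i+1}>s\mid t)=\frac{\rho(s)}{\rho(t)}\quad(s\ge t).$$

Put $x_{i+1}=z_i-t$.

Step 4: Increase $i$ by one and go to Step 1.

For $\rho_1$, Step 3 is simply

$$t=\sqrt U\,(z_i-x_i),\qquad \Delta x_{i+1}=t/U',$$

with $U,U'$ independent and uniform on $(0,1)$. By induction, $f>0$ on $[0,z_i)$, so every returned point is an ε-solution.

For the analysis, define $\mu$ by $\mu((t,\infty))=\rho(t)$. Let $\Pi$ be a Poisson process of *regions* $(y,\delta)\in(0,\infty)^2$ with intensity $dy\,\mu(d\delta)$. Left ends $y<z_i$ of regions reaching beyond $z_i$ have intensity $\rho(z_i-y)\,dy$, and $\rho$ is not integrable at 0. By the strong Markov property in the variable $y$, Step 3 is equivalent to the following rule:

*Among the regions of $\Pi$ with $y>x_i$ and $y+\delta>z_i$, use the one with the smallest $y$.*

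Let $p(y,\delta)$ be the probability that $(y,\delta)$ is used when it is added to $\Pi$. By Theorem 2.1, the expected number of used regions in a set $S$ is

$$\int_Sp(y,\delta)\,dy\,\mu(d\delta).\tag{1}$$

In particular, the right ends of the used regions have density

$$\psi(z)=\int p(z-\delta,\delta)\,\mu(d\delta),$$

where $p(y,\delta)=0$ unless $0<y<x^*$ and $y+\delta>z_0$.

We say that a region $(w,\delta')$ *secures* $z$ if $w<z\le w+\delta'$ and its use either stops the algorithm or gives $w+h\ge z$.

**Lemma 4.1.** *(i) We have $p(y,\delta)\le e^{-J}$, where $J$ is the intensity measure of the set of regions $(w,\delta')$ with $w<y$ that secure $y+\delta$.*

*(ii) If $f\in\mathcal F$, $G=\varepsilon=1$, $f(0)>1$ and $\Delta x_0\ge1$, then*

$$z_0\ge1,\qquad p(y,\delta)\le\min\{1,\delta^2\},\qquad\int\min\{1,\delta^2\}\,\mu(d\delta)\le6 .$$

**Proof.** (i) Suppose $(y,\delta)$ is used in iteration $i+1$, so that $z_i<z:=y+\delta$. Suppose also that $(w,\delta')\in\Pi$ secures $z$ and $w<y$. Then $x_j<w\le x_{j+1}$ for some $j\le i$. Since $w+\delta'\ge z>z_j$, this region is the one used in iteration $j+1$, and $j+1\le i$. So the algorithm has stopped earlier or $z_i\ge z$, a contradiction. Finally, $\Pi$ contains no such region with probability $e^{-J}$.

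(ii) All slopes are at least $-1$. Hence $z_0\ge1$, and every region with $z-1\le w<z\le w+\delta'$ secures $z$. For $\delta<1<z$ this gives $J\ge\int_\delta^1\rho\ge-2\ln\delta$. The last integral in (ii) equals $\int_0^12t\rho(t)\,dt\le4/\ln2<6$. □

We first prove an estimate that involves no Lipschitz constant.

**Proposition 4.1.** *Let $f\in\mathcal B$, $\rho=\rho_1$, $\varepsilon\ge0$ and $0<z_0<c<x^*$. The expected number of iterations $i\ge1$ with $x_i+\Delta x_i\le c$ is at most*

$$16\,\Phi(c)+8\ln\frac{c\,(x^*-z_0)}{z_0\,(x^*-c)} .$$

**Proof.** Fix $z\in(z_0,c)$ and put $d=x^*-z$. By Lemma 3.1, the region $(z-s,\delta')$ secures $z$ if $s\in E_z$ and $s\le\delta'<s+d$. For $\delta<t<z$, Lemma 3.2 therefore gives

$$J\ge\int_{E_z\cap(\delta,t)}\Big(\frac2s-\frac2{s+d}\Big)ds\ge2\ln\frac t\delta-2\big(\Phi(z)-\Phi(z-t)\big)-2\ln\frac{t+d}d .$$

Consequently $p(z-\delta,\delta)\le\min\{1,\delta\lambda(z)\}^2$, where

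$$\lambda(z)=\inf_{0<t<z}e^{\Phi(z)-\Phi(z-t)}\Big(\frac1t+\frac1d\Big).$$

The values $t\le\delta$ may be included because they give bounds larger than 1. Integration against $\mu(d\delta)=2\delta^{-2}d\delta$ yields $\psi(z)\le4\lambda(z)$.

Put $\zeta(z)=z/(x^*-z)$. For $w=z-t$ we have the identity

$$\frac1t+\frac1d=\frac{\zeta'(z)}{\zeta(z)-\zeta(w)} .$$

With $\alpha=\zeta'(z)/\lambda(z)$, it follows that $e^{\Phi(w)-\Phi(z)}\le\min\{1,\alpha/(\zeta(z)-\zeta(w))\}$ for $0<w<z$. Hence

$$S(z):=\int_0^ze^{2\Phi(w)}\zeta'(w)\,dw\le e^{2\Phi(z)}\int_0^\infty\min\{1,\alpha/u\}^2\,du=2\alpha e^{2\Phi(z)} .$$

This means $\lambda\le2S'/S$ almost everywhere. So $\int_{z_0}^c\psi\le8\ln(S(c)/S(z_0))$. It remains to use $S(c)\le e^{2\Phi(c)}\zeta(c)$ and $S(z_0)\ge\zeta(z_0)$. □

**Theorem 4.1.** *Let $\rho=\rho_1$ and $\Delta x_0=T$. For every $f\in\mathcal F$,*

$$\mathbb EN\le16\,V(f)+18\ln\Lambda+14 .$$

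**Proof.** We may assume $f(0)>1$. Put $c=\min\{x_\varepsilon,x^*-1\}$. Apart from the initial one, every used region belongs to one of four classes.

(a) $y+\delta\le c$. By Proposition 4.1 and $z_0\ge1$, the expected number is at most $16V(f)+16\ln\Lambda$. The class is empty if $c\le z_0$.

(b) $y\le c-1$ and $y+\delta>c$. This class is empty if $c\le1$. Otherwise its intensity measure is $\int_0^{c-1}2(c-y)^{-1}dy\le2\ln\Lambda$.

(c) $c-1<y<c+1$. By (1) and Lemma 4.1(ii), the expected number is at most 12.

(d) $y\ge c+1$. Since $y<x^*$, we have $y>x_\varepsilon$, and the algorithm stops. So there is at most one such region. □

Now we remove the dependence on $V(f)$.

**Theorem 4.2.** *Let $\rho=\rho_2$ and $\Delta x_0=\varepsilon/G$. As $\Lambda\to\infty$, uniformly in $f\in\mathcal F$,*

$$\mathbb EN\le(4+o(1))\frac\Lambda{\ln\Lambda}.$$

**Proof.** Assume $f(0)>1$ and put $L=\ln\Lambda$, $B=D/L^3$ and $\theta=1-1/L$. We have

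$$\mathbb EN=1+\int_0^{\Lambda+D}\psi(z)\,dz,\qquad\psi\le6 .$$

We may therefore discard sets of points $z$ of measure $O(\Lambda/L^2)$.

*Points that are unlikely to be reached.* Let $A=\{x\le x^*:f(x)\le1\}$. Let $c$ be the largest point of $[0,x^*]$ with $|A\cap[0,c]|\le L^2$. Since $z_j\le x_j+D$ for all $j$, the algorithm never passes over a region of $\Pi$ of radius $D$. Hence a region $(w,D)\in\Pi$ with $w\in A$ prevents the use of any region with $y>w$.

If $c<x^*$, such regions with $w\le c$ have intensity measure $2L^2/\ln(1+D)\ge2L$. For $z>c+D+1$ they are disjoint from the regions counted in Lemma 4.1(ii), so $\psi(z)\le6\Lambda^{-2}$. If $c=x^*$, then $\psi(z)=0$ for these $z$. Thus it suffices to consider $z\in(D,c-D)$.

*Points near small values.* Discard $z$ if $f<\theta$ somewhere in $[z-D,z]$. Such a value occurs in a block $[kD,(k+1)D]\subset[0,c]$, and this block meets $A$ in measure at least $1/L$. There are at most $L^3$ such blocks. The discarded set has measure at most $2DL^3=2\Lambda/L^2$.

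*Points after a drop.* Put $\phi(z)=\min_{[z-B,z]}f$. Among the remaining points, discard those with

$$\min_{[z-D,z-B]}f>2\phi(z).$$

If two such points satisfy $B\le z'-z\le D/2$, then $[z-B,z]\subset[z'-D,z'-B]$, and so $\phi(z)>2\phi(z')$. At these points $\phi\ge\theta$, and $\phi$ is 1-Lipschitz. An interval of length $D/2$ can therefore contain only $O(L)$ such points at mutual distances at least $B$. The discarded set has total measure $O(LB\Lambda/D)=O(\Lambda/L^2)$.

*The remaining points.* Put $H=\min_{[z-D,z]}f\ge\theta$. Since $z$ was not discarded, $f(z-t_1)\le2H$ for some $t_1\in[B,D]$. Also $z+D<x^*$. By Lemma 3.1, every region $(z-t,\delta')$ with $t\in E_z$ and $t\le\delta'\le D$ secures $z$.

Put $L'=\ln(1+B/2)\sim L$. Lemma 3.3 applies with $R\ge B/2$, and gives for $\delta<B/2$

$$J\ge\int_\delta^{B/2}\frac{2\theta\,du}{(1+u)\ln(1+u)}=2\theta\ln\frac{L'}{\ln(1+\delta)} .$$

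In the variable $v=\ln(1+\delta)$, the measure $\mu$ has density $2v^{-2}$ for $\delta<D$. Therefore

$$\psi(z)\le\rho_2(B/2)+\int_0^{L'}\Big(\frac v{L'}\Big)^{2\theta}\frac{2\,dv}{v^2}=\frac2{L'}+\frac2{(2\theta-1)L'}=\frac{4+o(1)}L.\qquad\square$$

If the slopes are sharp only up to a constant factor, a weaker form of Theorem 4.1 remains true.

**Proposition 4.2.** *Let $f\in\mathcal F$ and $\kappa\ge1$. Run the algorithm of Theorem 4.1 with LLBFs whose slopes are given by a measurable function $\gamma$ such that*

$$\max\{-G,\ \kappa\min\{\gamma^*,0\}\}\le\gamma\le\gamma^*.$$

*Then $\mathbb EN\le C(1+\kappa V(f))\ln\Lambda$, where $C$ is an absolute constant.*

**Proof.** Lemma 4.1 is unchanged, so only class (a) in the proof of Theorem 4.1 needs a new estimate. Divide $[0,c]$ into at most $1+32\kappa V(f)$ intervals, on each of which $\Phi$ increases by at most $1/(32\kappa)$. Let $z$ lie in such an interval $I$, at distance $d$ from its nearer end, and let $0<\tau\le d/10$.

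By Lemma 2.1, for all $t\in(\tau,2\tau)$ outside a set of measure $\tau/16$, the point $w=z-t$ satisfies

$$f(w')\ge f(w)e^{-(w'-w)/(2\kappa\tau)}\ge f(w)\Big(1-\frac{w'-w}{2\kappa\tau}\Big)\qquad(w<w'\in I).$$

For these $w$ and $t\le\delta'\le5t$ we get $\gamma(\delta',w)\ge-f(w)/(2\tau)$, so $(w,\delta')$ secures $z$. These regions have intensity measure at least $\frac85(\ln2-\frac1{16})>1$.

Taking $\tau=\delta,2\delta,4\delta,\dots$, we obtain $p(z-\delta,\delta)\le\min\{1,(10\delta/d)^{1/\ln2}\}$. As $1/\ln2>1$, this gives $\psi(z)=O(1/d)$. Together with $\psi\le6$, it yields $\int_I\psi=O(\ln\Lambda)$. □

In [16] the function whose root is sought is locally Lipschitz. Proposition 4.1 allows it to jump, so the objective may have corners.

**Corollary 4.1.** *Let $g$ be a difference of convex functions on a neighbourhood of $[0,T]$, and put $f=-\max\partial g$, where $\partial g$ is Clarke's generalized gradient. Assume $f(0)>0$ and $\gamma^*(T,0)>-\infty$. Then $x^*$ is the first stationary point of $g$ in $[0,T]$, or $T$ if there is none.*

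*Run RUOA with $\rho=\rho_1$, $\Delta x_0=T$ and $\varepsilon=0$. For $0<\eta<x^*/2$, the expected number of $i\ge1$ with $x_i\le x^*-2\eta$ is at most*

$$16\,\Phi(x^*-\eta)+8\ln(x^*/z_0)+10\ln(x^*/\eta).$$

*In particular, almost surely the algorithm returns $T=x^*$ or $x_i\uparrow x^*$.*

**Proof.** We have $\partial g(x)=\mathrm{co}\{g'(x-),g'(x+)\}$. Both lateral derivatives have bounded variation and $\partial g$ is upper semicontinuous, so $f\in\mathcal B$. No point before $x^*$ is stationary. If $f(x^*)\le0$, then $g'(x^*-)\le0\le\max\partial g(x^*)$, so $x^*$ is stationary.

The assumption on $\gamma^*$ gives $z_0>0$. Put $c=x^*-\eta$. Regions with $y+\delta\le c$ are counted by Proposition 4.1, and none is used if $c\le z_0$. Regions with $y\le c-\eta$ and $y+\delta>c$ have intensity measure $2\ln(c/\eta)$. □

## 5. Lower bounds

The bounds of this section apply to all methods of Definition 3.2, with arbitrary base points, radii and memory. They use only piecewise linear functions, which are strongly semismooth.

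Let $G=\varepsilon=1$, $f\in\mathcal F$ and $1<f\le2$. For $z\in(0,\Lambda)$ put

$$f^z(x)=\min\{f(x),|x-z|\}.$$

Then $f^z\in\mathcal F$. The only ε-solution for $f$ is $\Lambda$, and $\Lambda$ is not an ε-solution for $f^z$.

**Theorem 5.1.** *For every $V>0$,*

$$\lceil\Lambda/2\rceil\le N_{\rm det}(\Lambda,V)\le\lceil\Lambda/2\rceil+1 .$$

*The lower bound is forced by decreasing functions, and the upper bound uses only function values.*

**Proof.** Divide $[0,\Lambda]$ into $\lceil\Lambda/2\rceil$ equal intervals and evaluate $f$ at their midpoints from left to right. A value above 1 excludes roots from the corresponding interval. If all values exceed 1, return $\Lambda$. Otherwise, at the first value not exceeding 1, evaluate $f$ at the left end of that interval. Return this end if $f\le1$ there, and the midpoint if not.

For the lower bound, put $n=\lceil\Lambda/2\rceil-1$. Choose $0<\eta\le\min\{V,1/2\}$ with $2n(1+2\eta)<\Lambda$. Start with the linear function decreasing from $1+2\eta$ to $1+\eta$. We maintain a piecewise linear $f$ with slopes in $[-1,0)$ and with right slope $-1$ at every base point requested so far.

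Suppose a new base point $y$ has right slope larger than $-1$. Choose an interval $[y,y+r]$ on which $f$ is linear. No earlier base point lies in $[y,y+r)$. Keeping the end values, replace $f$ there by a piece of slope $-1$ followed by a piece with slope in $(-1,0)$. Every request is then answered by $(f(y),-1)$, earlier answers remain valid, and $V(f)\le\eta$.

If the method stops after at most $n$ requests, some $z\in(0,\Lambda)$ is at distance at least $1+2\eta$ from all base points. Then $f^z$ gives the same answers as $f$, and the method fails on one of them. □

The randomized case is harder, because well-placed requests are very informative. For instance, one LLBF at a global minimizer of a positive $f$ excludes all roots to its right. Exact values and slopes may also reveal where such points are. We must construct functions for which they do not.

**Theorem 5.2.** *Let $0\le\beta<1/2$ and $0<V\le\infty$. Suppose a randomized method returns an ε-solution with probability at least $1-\beta$ for every piecewise linear $f\in\mathcal F$. Suppose also that $\mathbb EN\le\bar N$ for all such $f$ with $V(f)\le V$. Then*

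$$\bar N\ge\frac{(1-2\beta)\,\Lambda}{\ln\Lambda+8+\Lambda/V}.$$

**Proof.** *Step 1: reduction to covering.* Let $f\in\mathcal F$ be piecewise linear, with $1<f\le2$ and $V(f)\le V$. Consider a request $(y,\delta)$ with sharp LLBF $l$ and step $h$, and let $z\notin(y-2,y+h+2)$. On $[y,y+h]$ we have $f^z=f$. On the rest of $[y,y+\delta]$ we have $l<0\le f^z$. As $f^z\le f$, the two functions give the same answer.

Fix an integer $n\ge1$. Let $C$ be the part of $(0,\Lambda)$ covered by the intervals $(y-2,y+h+2)$ of the first $n$ requests made on $f$. If $N\le n$ and $z\notin C$, the runs on $f$ and $f^z$ coincide. Hence $\mathbb P(z\in C)\ge1-2\beta-\bar N/n$, and

$$\mathbb E|C|\ge(1-2\beta-\bar N/n)\Lambda.\tag{2}$$

We shall bound $\mathbb E|C|$ from above for a random $f$.

*Step 2: the random function.* Let $m$ be an integer that tends to infinity while $n,\Lambda,V$ stay fixed. Put

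$$\sigma=\min\{1/2,V/\Lambda\},\quad b=m^2,\quad q=\frac b{b-1},\quad K=\lfloor\sigma b\rfloor,\quad \ell_j=\Lambda b^{-j}.$$

For large $m$ we have $q^K\le2$.

The *cells* of level $j\le K$ are the $b^j$ half-open intervals of length $\ell_j$ that partition $[0,\Lambda)$. A cell $I$ of level below $K$ has $b$ children, numbered from the left. Give it a random *label* $\xi_I\in\{m+1,\dots,b-m\}$, independently of the other cells, with

$$\mathbb P(\xi_I=k)=\frac{\min\{k-m,\ m,\ b-m+1-k\}}{Z},\qquad Z=m(b-3m+1).$$

The largest of these probabilities is $\pi=m/Z\sim1/b$. The child numbered $\xi_I$ is *marked*. A cell is *alive* if neither it nor any ancestor is marked.

Let $u_j$ equal $q^j$ on the alive cells of level $j$ and 0 elsewhere. Define

$$f_j(x)=1+4\ell_1+\int_0^x(1-u_j),\qquad f=f_K .$$

The functions $u_{j+1}$ and $u_j$ have equal integrals over each cell of level $j$. In such a cell, the negative part of $u_{j+1}-u_j$ has integral at most $q^j\ell_{j+1}$. Thus $|f_{j+1}-f_j|\le2\ell_{j+1}$, and

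$$|f-f_j|\le3\ell_{j+1},\qquad 1<f\le1+7\ell_1\le2.\tag{3}$$

The slopes of $f$ are 1 and $1-q^K$, so $f\in\mathcal F$. The alive cells of level $K$ have total length $q^{-K}\Lambda$. Therefore

$$V(f)\le(1-q^{-K})\Lambda\le K\Lambda/b\le V.$$

*Step 3: the sharp slope depends on few cells.* The *depth* $j$ of $y$ is the largest level of an alive cell containing $y$. Let $Q$ be the cell of level $\max\{0,j-2m\}$ containing $y$. Let $Q'$ be its right neighbour of the same level, if there is one. We claim that, for every $\delta$, the slope $\gamma^*(\delta,y)$ is determined by $u_K$ on $Q\cup Q'$, and that

$$h\le\frac{(1+7\ell_1)\,b}{j-m}\qquad\text{if }j>m.\tag{4}$$

Put $a(t)=t^{-1}\int_y^{y+t}u_K$, so that $\gamma^*=1-\sup_{t\le\delta}a(t)$. Let $y+t_0$ be the right end of the cell of level $j$ containing $y$. If $j=K$, then $a(t_0)=q^j$. Otherwise $y$ lies in a marked child that is followed by at least $m$ alive children. In both cases, since $q^m\ge1+1/m$,

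$$a(t_0)\ge q^j\frac m{m+1}\ge q^{j-m},\qquad t_0\le\ell_j .$$

For $j>m$ and $\delta\ge t_0$ this gives $\gamma^*\le-(j-m)/b$, and (4) follows. For $j>m$ and $\delta<t_0$, (4) holds because $h\le\ell_1\le1$.

If $j\le2m$, then $Q$ is the whole interval. If $k=j-2m>0$ and $t\ge\ell_k$, then (3) gives, for $m\ge6$,

$$a(t)\le q^k+6/b\le q^{k+6}\le q^{j-m}\le a(t_0).$$

So only $t\le\ell_k$ matter in the supremum. This proves the claim.

*Step 4: answering the requests.* Fix the random choices of the method and consider its first $n$ requests. We answer them by inspecting labels in two ways.

- A *comparison* $(I,k)$ reveals whether $\xi_I<k$, $\xi_I=k$ or $\xi_I>k$.
- *Exposing* a cell reveals its label and the labels of all its descendants.

A *walk* towards a cell starts at level 0 and compares each label on the way with the number of the next child. It stops at an equality or on reaching the cell.

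For a request at $y$, first walk towards the cell of level $K$ containing $y$. This determines the depth $j$. It also determines $f(y)$, since at each level we learn how many alive children lie to the left of the path, and the integral of $u_K$ over an alive cell depends only on its level. Next expose $Q$. Finally, walk towards $Q'$ and expose it if it is alive. By Step 3, the answer is now determined.

Call a comparison *old* if it has been made before or its label is exposed. Otherwise call it *fresh* if its label has never been compared, and *repeated* if it has. We use three facts.

(F1) Given the inspections so far, the labels are independent. Each has its original law restricted to the values still possible. This holds because every inspection restricts individual labels.

(F2) Each walk contains at most one repeated comparison. Indeed, if $(I,k)$ is not old, no label within the $k$-th child of $I$ has been inspected. All later comparisons of that walk are therefore fresh.

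(F3) If a fresh comparison gives equality, its label is exposed before the next walk. In a first walk this label lies within $Q$. A second walk has no such comparison. Up to the last common ancestor of $Q$ and $Q'$ its labels have already been compared, and afterwards it follows first children, which are never marked.

*Step 5: repeated comparisons rarely succeed.* Let $\Omega$ be the event that no repeated comparison gives equality. We show that $\mathbb P(\Omega)\to1$ as $m\to\infty$, uniformly over the methods.

A fresh comparison without equality confines the label to the first $s$ or the last $s$ points of its support. The probability of such an outcome with $s\le m^{1/3}$ is at most $2m^{2/3}/Z$. There are at most $2nK\le nb$ fresh comparisons. So the probability that this ever happens is $O(nm^{-1/3})$. If $s>m^{1/3}$, the form of the weights shows that each remaining value has conditional probability at most

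$$\frac2{\min\{s,m\}+1}\le2m^{-1/3}.$$

Fix $\vartheta\in(0,1)$. Call an outcome of a repeated comparison *rare* if its conditional probability is at most $\vartheta$. By (F2) there are at most $2n$ repeated comparisons, so a rare outcome occurs with probability at most $6n\vartheta$.

Suppose neither kind of exceptional outcome has occurred yet. By (F1) and (F3), the next repeated comparison gives equality with probability at most $2m^{-1/3}\vartheta^{-2n}$. For large $m$ this is below $\vartheta$, so equality is itself rare. Thus $\limsup_m\mathbb P(\Omega^c)\le6n\vartheta$, and $\vartheta$ is arbitrary.

*Step 6: the covered length.* Let $y_i$ and $j_i$ be the base point and the depth of request $i$. If its first walk ends with equality in a fresh comparison, put $\tau_i=j_i$. Otherwise put $\tau_i=K$. By (F1), conditionally on all inspections made before request $i$,

$$\mathbb P(\tau_i<t)\le t\pi\qquad(t=0,1,\dots,K).\tag{5}$$

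Call request $i$ *new* if $y_i$ lies in no previously exposed cell. On $\Omega$, by (F3), all earlier equalities concern exposed labels. So the first walk of a new request either reaches an alive cell of level $K$ or ends with a fresh equality. In both cases $j_i=\tau_i$.

If request $i$ is not new, then $y_i$ lies in an alive cell exposed for some request $i'<i$. Hence $j_i\ge j_{i'}-2m$. If $j_{i'}>2m$, we also have $|y_i-y_{i'}|\le2\ell_1$. Following these links, we assign to each request $i$ a new request $k\le i$. On $\Omega$, if $\tau_k>(2n+1)m$, then

$$j_i\ge\tau_k-2nm,\qquad|y_i-y_k|\le2n\ell_1 .$$

Define the nonincreasing function

$$W(\tau)=\min\Big\{\Lambda,\ 5+\frac{(1+7\ell_1)\,b}{\tau-(2n+1)m}\Big\}\quad\text{for }\tau>(2n+1)m,$$

and $W(\tau)=\Lambda$ otherwise. Take $m$ so large that $4n\ell_1\le1$. By (4), the requests assigned to $k$ together contribute at most $W(\tau_k)$ to $|C|$. Consequently,

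$$|C|\le\sum_{i\le\min\{N,n\}}W(\tau_i)\qquad\text{on }\Omega .$$

Let $U$ be uniform on $(0,1)$. By (5), the conditional expectation of $W(\tau_i)$ is at most

$$w_m=\mathbb E\,W\big(\min\{K,\lfloor U/\pi\rfloor\}\big).$$

The event $N\ge i$ is determined before request $i$. Averaging also over the random choices of the method, we obtain

$$\mathbb E|C|\le\bar Nw_m+\Lambda\,\mathbb P(\Omega^c).$$

Since $b\pi\to1$, $K/b\to\sigma$ and $m/b\to0$, bounded convergence gives

$$\lim_{m\to\infty}w_m=\mathbb E\min\Big\{\Lambda,\ 5+\frac1{\min\{\sigma,U\}}\Big\}\le6+\frac1\sigma+\ln\Lambda\le\ln\Lambda+8+\frac\Lambda V .$$

Combine this with (2), let $m\to\infty$, and then let $n\to\infty$. □

## 6. Conclusions

Theorems 4.1, 4.2, 5.1 and 5.2 answer the question of the introduction.

**Corollary 6.1.** *For the sharp left LLBFs of Definition 3.2, $N_{\rm det}(\Lambda,V)=\Lambda/2+O(1)$ for every $V>0$. As $\Lambda\to\infty$,*

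$$(1-o(1))\frac\Lambda{\ln\Lambda}\le N_{\rm ran}(\Lambda,\infty)\le(4+o(1))\frac\Lambda{\ln\Lambda},$$

*and, uniformly for $V\ge\ln\Lambda$,*

$$N_{\rm ran}(\Lambda,V)=\Theta\Big(\min\Big\{V,\ \frac\Lambda{\ln\Lambda}\Big\}\Big).$$

**Example 6.1.** Let $G=T=1$ and $\varepsilon=10^{-10}$. Every deterministic method that is correct on $\mathcal F$ needs at least $5\cdot10^9$ sharp LLBFs for some decreasing piecewise linear function. This includes UOA with any parameters. By Theorem 4.1, RUOA needs fewer than 800 on average for every nonincreasing $f\in\mathcal F$, and it is also correct on all of $\mathcal F$.

These results count left LLBFs and ignore the work of constructing them. For a general function the sharp bound may be expensive, and for inexact bounds we have proved only Proposition 4.2. We report no numerical experiments. The best constant between 1 and 4 remains open, as does the exact order of $N_{\rm ran}(\Lambda,V)$ for $V=o(\ln\Lambda)$.
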